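\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Cmax}{\mathcal{C}_{\max}}
\newcommand{\e}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{A Single Bit Can Make the Best Maximal-Error Rate Oscillate Forever}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Langberg and Effros showed that a channel carrying one bit over all time can enlarge the maximal-error capacity region of a memoryless network. We ask how the gain, counted in message bits, can depend on the set $A$ of added 1-bit channels and on the blocklength $n$. We work with deterministic networks, deterministic codes and maximal error. Concatenation makes the gain superadditive, and we show that little else restricts it. Every superadditive integer function $0\le g(A,n)\le n$ that vanishes at $A=\emptyset$ and is computable in exponential time is the gain of a finite five-message network, up to a factor $1-\e$ in the blocklength and an additive $\e n$. In particular, one bit can raise the best sum-rate by almost $1$ at infinitely many blocklengths and still leave the capacity region exactly unchanged. It also follows that deciding whether a given bit enlarges the region is $\Sigma_2$-complete.
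\end{abstract}

\section{Introduction}

The {\em edge removal problem} \cite{HEJ,JEH} asks how much of a network's capacity can depend on one small link. Under maximal error, a surprising amount can. Noorzad, Effros and Langberg \cite{NEL} showed that links of vanishing rate can be worth a constant rate. Langberg and Effros \cite{LE} then used Dueck's multiple access channel \cite{Dueck} to prove the same for a {\em 1-bit channel}, which carries one bit in the entire block. Their proof adds several such channels one after another and concludes that at least one of them enlarges the capacity region. Later work obtains a sum-capacity gain from six-bit links \cite{NLE}. For average error, it relates edge removal to strong converses \cite{KK} and finds a gain of order $\sqrt n$ message bits from one bit of cooperation \cite{KEL}.

A 1-bit channel differs from an ordinary link in that a code using it cannot be repeated. A good code of one length therefore says little about the rates available at much greater lengths. The definition of capacity in \cite{LE} asks for codes at {\em all} large blocklengths, and a remark there motivates this by the effect of the bit on very short codes. One might expect the issue to disappear once the blocklength is large.

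In this work we show that it need never disappear. Let $G(A,n)$ be the number of message bits gained at blocklength $n$ when a set $A$ of 1-bit channels is added to a deterministic network. Codes that use disjoint sets of 1-bit channels can be concatenated, so $G$ is superadditive. Theorem~\ref{the:main} is an approximate converse to this observation: every suitably normalized superadditive function that is computable in exponential time occurs, to any fixed accuracy. It has three consequences, all for maximal error and deterministic codes.
\begin{itemize}
\item With one bit, the best sum-rate need not converge. The bit can be worthless under the definition of \cite{LE}, yet worth almost one bit per time step under the {\em optimistic} definition \cite{VVS}, which asks only for infinitely many blocklengths.
\item The sets of bits that enlarge the capacity region can form any upward closed family of nonempty sets. In particular, when bits are added one at a time as in \cite{LE}, the first gain can come at any prescribed step.
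\item Whether a given bit enlarges the region is a $\Sigma_2$-complete question, so it is undecidable even with an oracle for the halting problem. No computable multi-letter expression converges to the sum-capacity of all networks with one 1-bit channel.
\end{itemize}

Two earlier constructions are close in spirit. Alon and Lubetzky \cite{AL} make the best zero-error rate of a point-to-point channel jump at finitely many prescribed blocklengths, though that rate always converges. Li \cite{Li} proves that exact solvability is undecidable for network coding instances in which some messages and edges have fixed size. His idea of storing a table in an encoding function and addressing it by a message also appears below. Our setting differs in that one fixed-size edge suffices, and in that the converse must survive a constant loss in rate. We also use the characterization of first-order spectra \cite{JS,Fagin} and the technique of checking a prover against a single query to a separate oracle \cite{FRS}.

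\section{Model}
\label{sec:model}

We use the model of \cite{LE}. Logarithms are binary, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. For words of equal length over any alphabet, $d(\cdot,\cdot)$ is the fraction of positions in which they differ. The number of ones in a binary word $z$ is $|z|$.

\subsection{Networks}

At each time step, every node of a {\em deterministic network} chooses an input from a finite alphabet. It then receives an output that is a fixed function of all inputs at that step. Such a network is memoryless and time invariant.

A {\em 1-bit channel} delivers one bit from one node to another. It does so at a single time step, which is chosen with the code and does not depend on the messages. Given a network $\cN$ and 1-bit channels $e_1,\dots,e_k$, we write $\cN_A$ for $\cN$ together with the channels $e_i$, $i\in A$. Thus $\cN_\emptyset=\cN$.

\subsection{Codes}

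Each message $M_j\in\cM_j$ originates at one node and is demanded by a nonempty set of other nodes. In a blocklength-$n$ code, each input of a node is a deterministic function of its own message, if any, and its earlier outputs. Decoding takes place after step $n$.

The {\em maximal error} is the largest, over all message tuples, of the probability that some demand is decoded incorrectly.\footnote{This is the criterion of \cite{Dueck,NLE}, and the one used in the proofs of \cite{LE}. The formula displayed in \cite{LE} does not show the maximum over messages.} In a deterministic network it equals $0$ or $1$. From now on, a {\em code} is therefore a zero-error code.

\subsection{Capacities}

\begin{definition}[Maximal-Error Capacity]
The region $\Cmax(\cN_A)$ is the closure of the set of vectors $R\ge0$ for which $\cN_A$ has codes with $|\cM_j|=\lfloor 2^{nR_j}\rfloor$ at all sufficiently large $n$. The sum-capacity is the maximum of $\sum_jR_j$ over this region.
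\end{definition}

\begin{definition}[Gain]
Let $\sigma(A,n)$ be the maximum of $\sum_j\log|\cM_j|$ over blocklength-$n$ codes for $\cN_A$, and let $C$ be the sum-capacity of $\cN$. The gain is $G(A,n)=\sigma(A,n)-Cn$.
\end{definition}

\subsection{Remarks}

Running one code after another gives
\begin{equation}
\label{eq:super}
G(A\cup A',n+n')\ \ge\ G(A,n)+G(A',n')\qquad\text{whenever }A\cap A'=\emptyset .
\end{equation}
By Fekete's lemma, $\sigma(\emptyset,n)/n$ converges to $C$. Hence $G(\emptyset,n)=o(n)$ and $-o(n)\le G(A,n)\le O(n)$. The next definition normalizes these necessary conditions, drops the lower-order terms, and adds a bound on computation time.

\begin{definition}[Profile]
A profile is an integer-valued function $g(A,n)$ of $A\subseteq[k]$ and $n\ge0$ that satisfies \eqref{eq:super}, has $g(\emptyset,n)=0$ and $0\le g(A,n)\le n$, and is computable in time $2^{O(n)}$.
\end{definition}

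A profile is nondecreasing in both arguments. For $k=1$, condition \eqref{eq:super} says only that $g(\{1\},n)$ is nondecreasing in $n$.

\section{Main result}
\label{sec:main}

Our question is which profiles arise as gains. We first describe the networks that we use. Their components are specified by games.

A {\em game} consists of an alphabet $\Gamma=\{0,1\}^B$ with $B\ge2$, a finite alphabet $\Pi$, and finitely many {\em tests}. A test is a rational-valued function $\varphi(q,s,x,p,z)\ge-2$. Its arguments are a {\em query} $q\in\Gamma$, an {\em answer} $s\in\{0,1\}$, a {\em challenge} $x\in\Gamma$, a {\em proof} $p\in\Pi$, and a bit $z$.

Fix $\e\in(0,1)$ and a game $\cG_S$ for every nonempty $S\subseteq[k]$, all with the same $B$. Let $\Lambda$ be a positive integer that clears the denominators of all tests, and put $c=B\Lambda+1$. The network $\cN$ has five sources, a cooperation facilitator (CF), a prover, a scheduler, $k$ switches, and several receivers. Source $j$ holds $M_j$. One time step works as follows.

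\begin{enumerate}
\item {\em Side links.} Noiseless links of $\lceil 4c/\e\rceil$ bits run from sources 1 and 2 to the CF, from sources 3 and 4 to the prover, and from sources 1--4 to source 5.

\item {\em Schedule.} The scheduler inputs a {\em mode} $S\subseteq[k]$ and an index $J\in\{0,\dots,5\}$, where $J=0$ is allowed only if $S\ne\emptyset$. The index names the source that is charged one bit in this step. We put $z=1(J=0)$.

\item {\em Messages 1--4.} Each of sources 1--4 inputs a $c$-bit string. One receiver demands $M_1,\dots,M_4$. It obtains the four strings, except that the last bit of source $J$ is deleted when $J\in[4]$.

\item {\em Game symbols.} Add the first $B\Lambda$ bits of the strings of sources 1 and 2 modulo 2, cut the sum into $B$ groups of $\Lambda$ bits, and take the majority of each group, with ties resolved as $0$. The result is the query $q\in\Gamma$. The challenge $x$ is formed in the same way from sources 3 and 4. The prover inputs one proof symbol $p_S$ for each game, and switch $i$ inputs a bit $s_i$.

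\item {\em Message 5.} Each nonempty mode $S$ has one {\em check} for every test $\varphi$ of $\cG_S$, with score $\varphi(q,s_{\min S},x,p_S,z)$. It also has an {\em agreement check} for every $i\in S$, with score $-1(s_i\ne s_{\min S})$. In steps whose mode is not $S$, all of these checks score $0$. One further {\em null check} always scores $0$. Each check has its own receiver, which demands $M_5$. Source 5 inputs a sufficiently long string for each check, and the receiver obtains its prefix of length
\begin{equation}
\label{eq:width}
c-1(J=5)+\Lambda\cdot(\text{score}).
\end{equation}
This is a nonnegative integer because $B\ge2$.
\end{enumerate}

There are no other outputs. In particular, sources 1--4, the scheduler and the switches receive nothing in $\cN$. The 1-bit channel $e_i$ runs from the CF to switch $i$.

\begin{theorem}
\label{the:main}
For every profile $g$ and rational $\e\in(0,1)$, the games and $\Lambda$ can be chosen so that the following hold.
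\begin{enumerate}
\item[(i)] $\Cmax(\cN)=\{R\in[0,c]^5:\sum_jR_j\le 5c-1\}$, and $\Cmax(\cN_A)\subseteq[0,c]^5$ for every $A$.
\item[(ii)] For every $A$ and $n\ge1$,
\[
0\le G(A,n)\le g(A,n).
\]
\item[(iii)] For every $A$ and all sufficiently large $n$,
\[
G(A,n)\ge g\bigl(A,\lfloor(1-\e)n\rfloor\bigr)-\e n,
\]
and this bound is met by a code in which $M_1,\dots,M_4$ have rate exactly $c$.
\end{enumerate}
The network can be computed from $k$, $\e$, a machine for $g$, and its time bound.
\end{theorem}

The upper bound in (ii) has no error term. Together with (i), it gives
\begin{equation}
\label{eq:same}
\liminf_{n\to\infty} g(A,n)/n=0\quad\Longrightarrow\quad\Cmax(\cN_A)=\Cmax(\cN).
\end{equation}
In the corollaries, $\e\in(0,1)$ is rational, and $\cN^*$ denotes $\cN$ with a single added 1-bit channel.

\begin{cor}
\label{cor:osc}
There are a deterministic network $\cN$ and a 1-bit channel such that $\Cmax(\cN^*)=\Cmax(\cN)$, while the best sum-rate of $\cN^*$ at blocklength $n$ has limit inferior $C$ and limit superior at least $C+1-\e$.
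\end{cor}

\begin{proof}
For $n\ge1$, let $g(\{1\},n)$ be the largest factorial not exceeding $n$. Apply Theorem~\ref{the:main} with $\e/2$. Along $n=j!-1$ we have $g(\{1\},n)/n\to0$, so (ii) and \eqref{eq:same} apply. Along $n=\lceil j!/(1-\e/2)\rceil$, part (iii) gives $G(\{1\},n)/n\ge1-\e-o(1)$.
\end{proof}

\begin{cor}
\label{cor:sets}
Let $\lambda$ be a nondecreasing function from the subsets of $[k]$ to the rationals in $[0,1]$, with $\lambda(\emptyset)=0$. There is a deterministic network with $k$ 1-bit channels such that, for every $A$, the sum-capacity of $\cN_A$ lies in $[C+\lambda(A)-\e,\,C+\lambda(A)]$, and $\Cmax(\cN_A)=\Cmax(\cN)$ if $\lambda(A)=0$. In particular, $\{A:\Cmax(\cN_A)\ne\Cmax(\cN)\}$ can be any upward closed family of nonempty sets.
\end{cor}

\begin{proof}
The function $\lfloor\lambda(A)n\rfloor$ is a profile. Apply Theorem~\ref{the:main} with $\e/2$, and use \eqref{eq:same}. For the last statement, let $\lambda$ be the indicator of the family.
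\end{proof}

\begin{cor}
\label{cor:sigma}
Given a deterministic network and a 1-bit channel, deciding whether $\Cmax(\cN^*)\ne\Cmax(\cN)$ is $\Sigma_2$-complete. No algorithm produces, for every such input, a sequence of rationals converging to the sum-capacity of $\cN^*$.
\end{cor}

\begin{proof}
Exhaustive search decides whether a network has a blocklength-$n$ code whose rates are at least a given rational vector. We claim that the regions differ if and only if there are a rational vector $R\ge0$, a rational $\xi>0$ and an $n_0$ such that $\cN^*$ has a code with rates at least $R_j$ for every $n\ge n_0$, while $\cN$ has no code with rates at least $R_j-\xi$ for any $n\ge1$. Such an $R$ lies in $\Cmax(\cN^*)\setminus\Cmax(\cN)$. The other direction holds because $\Cmax(\cN)$ is closed and, by repetition, contains the rate vector of every code for $\cN$. Hence the problem is in $\Sigma_2$.

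The set of Turing machines that print at only finitely many steps is $\Sigma_2$-complete \cite{Soare}. Given a machine, let $g(\{1\},n)$ be its first printing time in $[\sqrt n,n]$, or $n$ if there is none. This function is nondecreasing and is computed by simulating $n$ steps. Apply Theorem~\ref{the:main} with $\e=1/4$. If the machine prints finitely often, then $g(\{1\},n)=n$ for large $n$, and the bit raises the sum-capacity by at least $1/2$. Otherwise $g(\{1\},t^2)=t$ for infinitely many $t$, and the regions coincide by \eqref{eq:same}. This proves hardness.

Finally, suppose that a convergent sequence could be computed. Comparing its terms with $5c-3/4$ would decide a $\Sigma_2$-complete set in the limit, contradicting the limit lemma \cite{Soare}.
\end{proof}

\subsection{Proof of Theorem~\ref{the:main}}

We begin with an outline. To gain anything, a code must leave some steps uncharged, and it can do so only while playing a game. A switch has at most two behaviors, so the answers define a Boolean function of the query. The tests force this function to be the truth table of a finite model of a first-order sentence of our choice. They also force the model to have roughly $2^m$ elements, where $m$ is the number of steps spent in the game. A sentence can restrict the sizes of its models almost arbitrarily, and so it can dictate how many of the $m$ steps go uncharged.

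We first construct and analyze one game, and then return to the network. A test applied to words of length $m$ means its average over the $m$ positions.

\begin{definition}[Strategy]
A strategy of length $m\ge1$ and tolerance $\delta$ consists of a word $z\in\{0,1\}^m$, a set $\cO\subseteq\Gamma^m\times\{0,1\}^m$ of query--answer pairs, and a set $\cP\subseteq\Gamma^m\times\Pi^m$ of challenge--proof pairs, such that:
\begin{enumerate}
\item[(S1)] at most two distinct answers occur in $\cO$;
\item[(S2)] every word of $\Gamma^m$ is within distance $\delta$ of a query in $\cO$, and within distance $\delta$ of a challenge in $\cP$;
\item[(S3)] $\varphi(q,s,x,p,z)\ge-\delta$ for every test $\varphi$, every $(q,s)\in\cO$ and every $(x,p)\in\cP$.
\end{enumerate}
\end{definition}

\subsubsection{The sentence}

Fix a nonempty $S$ and write $f(n)=g(S,n)$. Choose integers $K\ge16/\e$ and $L\ge12K$ such that $\rho=1/K$ and $\eta=1/L$ satisfy
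\[
h(4\rho)\le\e/2,\qquad h(6\eta)\le\rho/2 .
\]
For $\ell\in[K]$ let
\[
\Omega_\ell=\{2^a: a\ge1,\ \ell a\le K(1-\e/2)f(a)\}.
\]

We use the following theorem \cite{JS,Fagin}. If membership of $N$ in a set of positive integers is decidable in time polynomial in $N$, then the set consists of exactly the sizes of the finite models of some relational first-order sentence with equality. The sentence can be computed from the machine and its time bound.

Let $\psi_\ell$ be such a sentence for $\Omega_\ell$. Take new nullary relation symbols $P_1,\dots,P_K$ and put $\Psi=\bigwedge_\ell(P_\ell\to\psi_\ell)$. The {\em level} of a structure is the largest $\ell$ for which $P_\ell$ holds, or $0$ if there is none. For $\ell\ge1$, the sentence $\Psi$ has a model of size $N$ and level $\ell$ exactly when $N\in\Omega_\ell$.

We pass to Skolem normal form without equality. Write $\Psi$ as $Q_1w_1\cdots Q_jw_j\,\chi$ with $\chi$ quantifier-free. Introduce a relation $R_i$ of arity $i$ for $0\le i\le j$, and replace $\Psi$ by the conjunction of
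\[
R_0,\qquad \forall w_1\cdots\forall w_{i-1}\,Q_iw_i\,(R_{i-1}\to R_i)\quad(i\in[j]),\qquad \forall w_1\cdots\forall w_j\,(R_j\to\chi),
\]
where $R_i$ is applied to $w_1,\dots,w_i$. Replace equality by a new binary symbol $E$, and add the universal axioms stating that $E$ is an equivalence relation respected by every relation. Moving the quantifiers to the front gives
\[
\Phi=\forall x_1\cdots\forall x_r\,\exists y_1\cdots\exists y_r\ \theta,
\]
with $r\ge2$ and $\theta$ quantifier-free. Every model of $\Psi$ expands to a model of $\Phi$ in which $E$ is equality. Conversely, the quotient by $E$ of a model of $\Phi$ is a model of $\Psi$ of the same level.

\subsubsection{The game}

Introduce a unary symbol $U$, a nullary symbol $Z$, and variables $x_0,y_0$. The symbol $U$ will mark the universe of the model, and $Z$ will always be false. Let $\cA_0$ consist of the atomic formulas of $\theta$, together with $E(x_1,x_2)$ and $P_1,\dots,P_K$. Put
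\[
\cA=\cA_0\cup\{Z,\ U(x_1),\dots,U(x_r),\ U(y_0),\dots,U(y_r)\}.
\]
A {\em verdict} is a map $v:\cA\to\{0,1,*\}$, where $*$ means that no assertion is made. Every verdict has $v(Z)=0$ and $v(U(y_0))=1$, and is of one of two kinds.
\begin{itemize}
\item A {\em refusal} has $v(U(x_i))=0$ for one $i\in[r]$, and $*$ on all remaining atoms. Its level is $\ell(v)=K$.
\item An {\em acceptance} has $v(U(x_i))=*$ and $v(U(y_i))=1$ for all $i\in[r]$. On $\cA_0$ it is a truth assignment satisfying $\theta$. Its level $\ell(v)$ is the largest $\ell$ with $v(P_\ell)=1$, or $0$ if there is none.
\end{itemize}

A proof symbol is a tuple $(y_0,\dots,y_r,v)$ of $r+1$ bits and a verdict. The first $r+1$ bits of a challenge symbol are called $x_0,\dots,x_r$. A challenge word and a proof word of length $m$ thus assign a point of $\{0,1\}^m$ to every variable. We denote the point by the same letter as the variable.

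A query symbol has a field for the name of a relation symbol and one bit for each argument. Any sufficiently large $B$ accommodates these fields. For $w_1,\dots,w_j\in\{0,1\}^m$, let $\langle R,w_1,\dots,w_j\rangle\in\Gamma^m$ be the word whose $t$-th symbol holds the name of $R$ and the $t$-th bits of $w_1,\dots,w_j$, padded with zeros. For $\alpha\in\cA$, let $q_\alpha(x,y)$ be the query obtained by substituting the points $x_i,y_i$ into $\alpha$. It is computed from $x$ and $y$ position by position.

The tests, written for single symbols, are
\begin{align*}
\varphi_\alpha&=L\cdot1\bigl(q\ne q_\alpha(x,y)\bigr)-1\bigl(v(\alpha)=1-s\bigr)\qquad(\alpha\in\cA),\\
\varphi_{\rm cov}&=\rho-1(x_0\ne y_0),\\
\varphi_{\rm eq}&=\rho-1\bigl(v(E(x_1,x_2))=1\text{ and }x_1\ne x_2\bigr),\\
\varphi_{\rm lev}&=(\ell(v)-1)/K-z .
\end{align*}
This defines $\cG_S$. Below we use that a ball of radius $\zeta\le1/2$ in $\{0,1\}^m$ has at most $2^{h(\zeta)m}$ points.

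\begin{claim}
\label{claim:complete}
Let $n$ be sufficiently large, let $a=\lfloor(1-\e)n\rfloor$, and suppose $f(a)>\e n$. Then there is a strategy of tolerance $0$ and length $m\le(1-\e/2)n$ with $|z|\ge f(a)-\e n$. It has the form
\[
\cO=\{(q,F(q)^m):q\in\Gamma^m\},\qquad\cP=\{(x,p(x)):x\in\Gamma^m\}
\]
for some $F:\Gamma^m\to\{0,1\}$ and $p:\Gamma^m\to\Pi^m$.
\end{claim}

\begin{proof}
Put $\ell=\lfloor K(1-\e/2)f(a)/a\rfloor$ and $m=\lceil a/(1-\rho/2)\rceil$. Then $\ell\in[K]$ and $2^a\in\Omega_\ell$, and $m\le(1-\e/2)n$ for large $n$. Choose any $z$ of weight $\lfloor(\ell-1)m/K\rfloor$. For large $n$,
\[
|z|\ge(1-\e/2)f(a)-2a/K-1\ge f(a)-\e n .
\]

{\em The model.} Take a maximal subset of $\{0,1\}^m$ with pairwise distances greater than $\rho$. Every point of the cube is within $\rho$ of it. By the Singleton bound, it has at most $2^{(1-\rho)m+1}\le2^a$ points for large $n$. Extend it to a maximal set with pairwise distances greater than $6\eta$. The extension has at least $2^{(1-h(6\eta))m}\ge2^a$ points. Choose $\cH$ between these two sets with $|\cH|=2^a$, and let $\pi(w)$ be a point of $\cH$ nearest to $w$. Place on $\cH$ a model of $\Phi$ of level $\ell$ in which $E$ is equality.

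{\em The answers.} Suppose that more than half of the symbols of $q$ carry the name of the same relation symbol $R$, of arity $j$. Let $w_1,\dots,w_j$ be the words in the first $j$ argument positions. Set $F(q)=1$ if $R=U$ and $d(w_1,\cH)\le\eta$, or if $R$ is a symbol of $\Phi$ and $R(\pi(w_1),\dots,\pi(w_j))$ holds. In every other case set $F(q)=0$.

{\em The proofs.} Given $x$, put $y_0=\pi(x_0)$. The same verdict is used at all positions. If $d(x_i,\cH)>2\eta$ for some $i\in[r]$, use the refusal for one such $i$, with arbitrary $y_1,\dots,y_r$. Otherwise choose witnesses $y_1,\dots,y_r\in\cH$ for $(\pi(x_1),\dots,\pi(x_r))$, and use the acceptance that records the true values of $\cA_0$ on these elements.

{\em The tests.} Conditions (S1) and (S2) are clear. Tests $\varphi_{\rm cov}$ and $\varphi_{\rm lev}$ are nonnegative by the choice of $\cH$ and $z$. If the verdict asserts $E(x_1,x_2)$, then $\pi(x_1)=\pi(x_2)$ and $d(x_1,x_2)\le4\eta\le\rho$. Hence $\varphi_{\rm eq}\ge0$.

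It remains to consider $\varphi_\alpha$ when $v(\alpha)\ne*$. If $d(q,q_\alpha(x,y))\ge\eta$, then $\varphi_\alpha\ge L\eta-1=0$. Otherwise $q$ has the same majority name as $q_\alpha(x,y)$, and each of its arguments has moved by less than $\eta$. We check that $F(q)=v(\alpha)$, which gives $\varphi_\alpha\ge0$.
\begin{itemize}
\item For $\alpha=Z$, both values are $0$.
\item For $\alpha=U(y_i)$, we have $y_i\in\cH$, so the argument is within $\eta$ of $\cH$ and both values are $1$.
\item For $\alpha=U(x_i)$, we have $d(x_i,\cH)>2\eta$, so the argument is farther than $\eta$ from $\cH$ and both values are $0$.
\item For $\alpha\in\cA_0$, each argument is within $3\eta$ of the corresponding element $\pi(x_i)$ or $y_i$. Distances in $\cH$ exceed $6\eta$, so $\pi$ maps the argument to that element.\qedhere
\end{itemize}
\end{proof}

\begin{claim}
\label{claim:sound}
There is a $\delta\in(0,1/8]$, independent of $m$, such that every strategy of length $m$ and tolerance $\delta$ has the following properties.
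\begin{enumerate}
\item[(a)] There are $q^0,q^1\in\Gamma^m$ such that, for $b\in\{0,1\}$, every $(q,s)\in\cO$ with $d(q,q^b)\le\delta$ has $d(s,b^m)\le1/4$.
\item[(b)] $|z|\le f(m)$.
\end{enumerate}
Every smaller positive $\delta$ also works.
\end{claim}

\begin{proof}
Put $\beta=(2L+1)\delta$ and $\gamma=2\beta|\cA|$, and take any $\delta>0$ with $\gamma+2\delta\le\rho$. In particular $\delta\le1/8$, $\beta\le1/4$ and $\gamma<1$.

For every $x\in\Gamma^m$, fix $(x',p)\in\cP$ with $d(x,x')\le\delta$. Write $y_0,\dots,y_r$ for the points in $p$ and $v_1,\dots,v_m$ for its verdicts. These all depend on $x$. Suppose that $(q,s)\in\cO$ and $d(q,q_\alpha(x,y))\le\delta$. Then $d(q,q_\alpha(x',y))\le2\delta$, so (S3) for $\varphi_\alpha$ gives
\begin{equation}
\label{eq:consistent}
|\{t:v_t(\alpha)=1-s_t\}|\le\beta m .
\end{equation}
Fix any one $x$, and let $q^0=\langle Z\rangle$ and $q^1=\langle U,y_0\rangle$. Every verdict assigns $0$ to $Z$ and $1$ to $U(y_0)$. So \eqref{eq:consistent} proves (a), with $\beta$ in place of $1/4$.

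{\em A truth table.} By (S2), some answer is within $\beta$ of $0^m$ and another is within $\beta$ of $1^m$. By (S1), there are no other answers. For each $q\in\Gamma^m$, fix $(q',s)\in\cO$ with $d(q,q')\le\delta$, and let $F(q)$ be the bit $b$ with $d(s,b^m)\le\beta$.

For a given $x$, call position $t$ {\em truthful} if $v_t(\alpha)\in\{F(q_\alpha(x,y)),*\}$ for all $\alpha\in\cA$. By \eqref{eq:consistent}, each $\alpha$ violates this at no more than $2\beta m$ positions. Thus, for every $x$, all but at most $\gamma m$ positions are truthful. In particular, a truthful position exists.

{\em A model.} Let $\cU=\{w\in\{0,1\}^m:F(\langle U,w\rangle)=1\}$. For each symbol $R$ of $\Phi$, declare $R(w_1,\dots,w_j)$ true on $\cU$ when $F(\langle R,w_1,\dots,w_j\rangle)=1$. A truthful position shows that $y_0\in\cU$ for every $x$, so $\cU\ne\emptyset$.

If $x_1,\dots,x_r\in\cU$, the verdict at a truthful position cannot be a refusal. It is an acceptance, so $y_1,\dots,y_r\in\cU$ and $\theta$ holds on these points. Hence $\cU$ is a model of $\Phi$. Let $\ell$ be its level and $N\le2^m$ its number of $E$-classes.

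{\em Its size.} For any $x_0\in\{0,1\}^m$, test $\varphi_{\rm cov}$ gives $d(x_0',y_0)\le\rho+\delta$. Therefore $d(x_0,\cU)\le\rho+2\delta\le2\rho$.

Now let $x_1,\dots,x_r\in\cU$, and suppose $E(x_1,x_2)$ holds. Every truthful position asserts this atom, so $\varphi_{\rm eq}$ gives $d(x_1',x_2')\le\rho+\delta+\gamma$. Since $x$ and $x'$ differ in at most $\delta m$ positions, $d(x_1,x_2)\le\rho+2\delta+\gamma\le2\rho$.

It follows that the balls of radius $4\rho$ around representatives of the $E$-classes cover $\{0,1\}^m$. Thus
\begin{equation}
\label{eq:size}
(1-\e/2)m\le\log N\le m .
\end{equation}

{\em The weight of $z$.} Take any $x$ with $x_1,\dots,x_r\in\cU$. Verdicts at truthful positions have level $\ell$, and the others have level at most $K$. Test $\varphi_{\rm lev}$ gives
\[
|z|/m\le(\ell-1)/K+\gamma+\delta\le\ell/K .
\]
If $\ell=0$, then $|z|=0$. Otherwise $N=2^a\in\Omega_\ell$, and \eqref{eq:size} yields
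\[
|z|\le\frac{\ell a}{K(1-\e/2)}\le f(a)\le f(m).\qedhere
\]
\end{proof}

We can now fix the network. Use the games $\cG_S$ with a common $B$ and a common rational $\delta$ for which Claim~\ref{claim:sound} holds. Choose $\Lambda$ to clear all denominators and to satisfy
\begin{equation}
\label{eq:Lambda}
\Lambda\ge 8\cdot4^kB/\delta^2 .
\end{equation}
All of these choices are effective.

\subsubsection{Achievability}

\begin{claim}
\label{claim:ach}
For any nonnegative integers $n_1,\dots,n_5$ with sum $n$, the network $\cN$ has a blocklength-$n$ code with $\log|\cM_j|=cn-n_j$ for all $j$. For large $n$, the network $\cN_A$ has a code with $\log|\cM_j|=cn$ for $j\le4$ and
\[
\log|\cM_5|\ge(c-1)n+g(A,\lfloor(1-\e)n\rfloor)-\e n .
\]
\end{claim}

\begin{proof}
For the first statement, use mode $\emptyset$ throughout, charge source $j$ in $n_j$ steps, and send all messages uncoded. Taking $n_5=n$ also proves the second statement when $g(A,\lfloor(1-\e)n\rfloor)\le\e n$.

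In the remaining case $A\ne\emptyset$, and we take the strategy of Claim~\ref{claim:complete} for $\cG_A$. The scheduler uses mode $A$ in the last $m$ steps and mode $\emptyset$ before them. It sets $J=0$ at those of the last $m$ steps that are marked by $z$, and $J=5$ at all other steps. Sources 1--4 send their $cn$ message bits uncoded, and none of these bits is deleted.

During the first $\lceil\e n/4\rceil$ steps, sources 1--4 also send their whole messages over the side links. The CF can then compute the query word $q$ that will occur in the last $m$ steps. In the next step it sends $F(q)$ on every $e_i$ with $i\in A$. For large $n$ this happens before mode $A$ begins. During mode $A$, the switches in $A$ repeat the bit they received, and the prover inputs $p(x)$, where $x$ is the challenge word.

Every check now has a nonnegative total score. By \eqref{eq:width}, its receiver obtains at least $(c-1)n+|z|$ bits. Source 5 knows each length \eqref{eq:width} in time: the scores are zero before mode $A$, and afterwards they are functions of $M_1,\dots,M_4$, which it has learned. It sends each receiver the successive bits of a message of length $(c-1)n+|z|$, followed by zeros.
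\end{proof}

\subsubsection{Converse}

Fix any blocklength-$n$ code for $\cN_A$. The scheduler has no message and receives nothing, so its inputs form a fixed sequence. Let $n_j$ be the number of steps with $J=j$. For $S\ne\emptyset$, let $m_S$ be the number of steps in mode $S$, and let $u_S$ be the number of those with $J=0$.

For $j\in[5]$, define
\[
\Delta_j=cn-n_j-\log|\cM_j|,\qquad\Delta=\Delta_1+\dots+\Delta_5 .
\]
For $j\le4$, the receiver obtains $cn-n_j$ bits from source $j$, and nothing else that it sees depends on $M_j$. The receiver of the null check obtains $cn-n_5$ bits. Hence every $\Delta_j$ is nonnegative.

Call a nonempty mode $S$ {\em heavy} if $m_S>2^{-k}\Delta$. The other nonempty modes occupy at most $\Delta$ steps in total. Therefore
\begin{equation}
\label{eq:gain}
\sum_j\log|\cM_j|-(5c-1)n\ =\ n_0-\Delta\ \le\sum_{S\text{ heavy}}u_S .
\end{equation}

\begin{claim}
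\label{claim:dense}
Choose a target in $\Gamma^{m_S}$ for each heavy mode $S$. There is a value of $(M_1,M_2)$ for which, in every heavy mode, the query word is within $\delta$ of its target. The same holds for $(M_3,M_4)$ and the challenge words.
\end{claim}

\begin{proof}
We may assume that a heavy mode exists. Consider the first $B\Lambda$ bits of a source's string at each step in a heavy mode, and let $\nu$ be the number of these bits. For $j=1,2$, let $\cW_j\subseteq\{0,1\}^\nu$ be the set of values they take for source $j$. They are never deleted, so $|\cM_j|\le|\cW_j|\,2^{cn-n_j-\nu}$. Thus $|\cW_j|\ge2^{\nu-\Delta}$.

Let $\tilde d$ be the weighted Hamming distance on $\{0,1\}^\nu$ in which a bit from mode $S$ has weight $1/m_S$. The sum of the squared weights is $V=\sum_{S\text{ heavy}}B\Lambda/m_S$. By the definition of a heavy mode, $\Delta V\le4^kB\Lambda$.

Let $W$ be uniform on $\{0,1\}^\nu$, let $\cW$ be any set of density at least $2^{-\Delta}$, and put $\mu=\mathbb{E}\,\tilde d(W,\cW)$. Changing one bit changes $\tilde d(W,\cW)$ by at most its weight. The bounded differences inequality \cite{McD} therefore gives $\Pr(\tilde d(W,\cW)\le\mu-\zeta)\le e^{-2\zeta^2/V}$ for all $\zeta\ge0$. Taking $\zeta=\mu$ shows that $2^{-\Delta}\le e^{-2\mu^2/V}$, so $\mu\le\sqrt{\Delta V/2}$.

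Let $w^*\in\{0,1\}^\nu$ consist of the targets with each bit repeated $\Lambda$ times. Apply the last bound to $\cW_1$ and to $\cW_2\oplus w^*$. By the triangle inequality, there are $w_1\in\cW_1$ and $w_2\in\cW_2$ with
\[
\tilde d(w_1\oplus w_2,w^*)\le\sqrt{2\Delta V}\le2^k\sqrt{2B\Lambda}.
\]
Each query symbol of mode $S$ that misses its target contributes at least $\Lambda/(2m_S)$ to the left side. So the fraction of such symbols is at most $2^k\sqrt{8B/\Lambda}$, which is at most $\delta$ by \eqref{eq:Lambda}. The argument for sources 3 and 4 is identical.
\end{proof}

\begin{claim}
\label{claim:heavy}
Every heavy mode $S$ satisfies $u_S\le g(S,m_S)$. The heavy modes are pairwise disjoint subsets of $A$.
\end{claim}

\begin{proof}
Fix any $M_1,\dots,M_4$. This fixes all scores, since no node that affects them hears from source 5. Suppose that a check of a heavy mode $S$ has average score $\bar\varphi$ over the steps of that mode. Its receiver decodes $M_5$, so $\log|\cM_5|\le cn-n_5+\Lambda m_S\bar\varphi$. Hence
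\begin{equation}
\label{eq:score}
\bar\varphi\ge-\frac{\Delta_5}{\Lambda m_S}\ge-\frac{2^k}{\Lambda}\ge-\delta .
\end{equation}

Activation times do not depend on the messages. So switch $i$ has at most two possible input sequences if $i\in A$, and only one if $i\notin A$.

Restrict all words to the steps of a heavy mode $S$. The query word and the word of switch $\min S$ depend only on $(M_1,M_2)$. Let $\cO$ be the set of pairs they form. The challenge and proof words depend only on $(M_3,M_4)$. Let $\cP$ be the set of pairs they form. Condition (S1) holds by the preceding paragraph, and (S2) holds by Claim~\ref{claim:dense}. Every element of $\cO$ occurs together with every element of $\cP$, so \eqref{eq:score} gives (S3). By Claim~\ref{claim:sound}(b), $u_S\le g(S,m_S)$.

Next choose a bit $b_S$ for every heavy mode. Apply Claim~\ref{claim:dense} with the targets $q^{b_S}$ supplied by Claim~\ref{claim:sound}(a) for the respective modes. For the resulting messages, the word of switch $\min S$ in mode $S$ is within $1/4$ of $b_S^{m_S}$. By \eqref{eq:score} for the agreement checks, the word of every switch $i\in S$ in that mode is within $1/4+\delta<1/2$ of $b_S^{m_S}$. It therefore determines $b_S$.

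Consequently, a switch that belongs to $j$ heavy modes has at least $2^j$ possible input sequences. So $j\le1$ for switches in $A$, and $j=0$ for all others.
\end{proof}

\subsection{Putting it all together}

By \eqref{eq:gain}, Claim~\ref{claim:heavy}, and the superadditivity and monotonicity of $g$, every blocklength-$n$ code for $\cN_A$ satisfies
\[
\sum_j\log|\cM_j|-(5c-1)n\ \le\sum_{S\text{ heavy}}g(S,m_S)\ \le\ g(A,n).
\]
It also satisfies $\log|\cM_j|\le cn$, because $\Delta_j\ge0$. For $A=\emptyset$, these bounds match the first statement of Claim~\ref{claim:ach}. This proves (i) and shows that $C=5c-1$. The displayed inequality and the same statement then give (ii). The second statement of Claim~\ref{claim:ach} gives (iii), and Theorem~\ref{the:main} follows. \hfill$\square$

\section{Conclusions}

For deterministic networks under maximal error, concatenation is essentially the only restriction on the gain from 1-bit channels: every profile is realized to any fixed accuracy. One bit is enough to destroy the convergence of the best rate. The choice between all large blocklengths and infinitely many blocklengths can therefore decide whether the bit has a capacity advantage at all.

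Our networks have large alphabets and many receivers, and the oscillation is at most one bit per step out of a large sum-capacity. We do not know whether it occurs in the four-node networks of \cite{LE}. The converse selects worst-case messages, so it does not address average error or randomized encoders.

\end{document}
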